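\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lbar}{{\bar{\ell}}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\gr}{\operatorname{gr}}

\begin{document}

\begin{frontmatter}
\title{The Number of Matrix-Vector Products Needed for\\
Jordan-Krylov Bases and Jordan Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

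\begin{abstract}
Tajima, Ohara and Terui compute the generalized eigenspaces belonging to one irreducible factor of the characteristic polynomial of a matrix $A$ in three stages: a Krylov generating set, a Jordan-Krylov basis, and Jordan chains. We ask how many matrix-vector products each of these objects needs. The matrix is a black box over a subfield of $\C$, its invariant factors are known, and exact arithmetic is free. An algorithm must succeed on a nonempty Zariski-open subset of the similarity class; the bounds also cover randomized arithmetic algorithms. When only products with $A$ are allowed, we determine all three numbers exactly, for every similarity class. When products with the transpose are allowed too, we determine the number for the Jordan chains of one eigenvalue within a factor of two, and the number for a whole Jordan basis exactly.
\end{abstract}
\end{frontmatter}

\section{Introduction}

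Much of exact linear algebra is built on Krylov sequences. They are used for characteristic polynomials \citep{kg}, canonical forms \citep{gie,ebe} and sparse linear systems \citep{vil}. When the matrix is large and structured, a basic measure of cost is the number of times it is applied to a vector.

\citet{tot} gave a method of this kind for the generalized eigenspaces associated to the roots of a single irreducible polynomial $f$. They first construct a \emph{Krylov generating set} of the $f$-primary subspace. By elimination they turn it into a \emph{Jordan-Krylov basis}, whose Krylov spaces form a direct sum. A closed formula then yields the Jordan chains. One of their aims is to compute a small part of the Jordan decomposition at a correspondingly small cost. This raises a question: how many products does each of the three objects need?

The lower bounds for matrix-vector algorithms that we know of concern other problems. For approximate linear systems and eigenpairs, Krylov information is optimal up to a constant factor on orthogonally invariant classes \citep{ny,chou}. For rotationally invariant random matrices and $t^2<n$, \citet{chewi} simulate $t$ adaptive products by a block Krylov method with $O(t^2)$ products. \citet{dem} use this reduction for linear systems, and they also prove that $n$ products are needed in the worst case if the transpose is unavailable. \citet{ht} give exact counts for recovering several families of matrices, such as $2\rho$ for matrices of small rank $\rho$. \citet{hht} ask for the transpose-free complexity of nullspace estimation. We know of no earlier exact count that is valid for every Jordan structure.

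Let $s_1,\dots,s_r$ be the invariant factors of $A$, beginning with the minimal polynomial $s_1=f^{\lbar}g$, where $f\nmid g$. Put $D_i=\deg(s_1\cdots s_i)$, and let $k$ be the number of Jordan blocks of a root of $f$. We work in characteristic zero with exact arithmetic. The algorithms know $s_1,\dots,s_r$ and must succeed on generic matrices with these invariant factors. Our results are the following.

First, suppose that only products with $A$ are allowed. Put $T(i)=D_k-i$ for $i<k$ and $T(k)=k\deg g$. Then a Krylov generating set, a Jordan-Krylov basis and the Jordan chains need exactly
\[
 T(\nu),\qquad T(\min(\nu,\kappa)),\qquad D_k-\mu
\]
products, respectively. Here $\mu$ is the number of invariant factors equal to $s_1$, $\kappa$ is the number divisible by $f^{\lbar}$, and $\nu$ is the largest $i\le k$ with $D_i\ge i(\deg g+1)$. A basis of the eigenspace alone costs as much as all the chains.

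Second, if the transpose is available, the Jordan chains need at least $D_k-k$ products, and $\min(D_k-\mu,\,2(D_k-k))$ suffice.

Third, with the transpose, a whole Jordan basis needs exactly
\[
 \min_{1\le i\le r}\,\bigl(n-i+D_i-i\deg s_i\bigr)
\]
products. This is also the cost of recovering $A$ within its similarity class.

The upper bounds refine the classical construction of a cyclic decomposition from random vectors \citep{gie,ebe}. The main work lies in the lower bounds. They use a resisting oracle in the sense of \citet{ny} and, like \citet{ht}, perturbations that the queries cannot detect. What is new is the choice of invariants maintained by the oracle, which lose nothing to adaptivity.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:one} proves their optimality without the transpose. Section~\ref{sec:two} treats products with the transpose, and Section~\ref{sec:ex} contains examples.

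\section{Invariant factors and matrix-vector algorithms}
\label{sec:model}

Let $K\subset\C$ be a field. Fix nonconstant monic polynomials $s_1,\dots,s_r\in K[\lambda]$ with $s_{i+1}\mid s_i$. Put
\[
 d_i=\deg s_i,\qquad D_i=d_1+\dots+d_i,\qquad D_0=0,\qquad n=D_r,\qquad V=\C^n.
\]
Let $\cO$ be the set of complex matrices with these invariant factors. It is an irreducible variety, and the subset $\cO(K)$ of matrices over $K$ is dense in it. Topological terms refer to the Zariski topology.

Fix a monic irreducible factor $f\in K[\lambda]$ of $s_1$ and a root $\alpha$ of $f$. Write $s_i=f^{\ell_i}g_i$ with $f\nmid g_i$, and put $\lbar=\ell_1$ and $g=g_1$. Define
\begin{gather*}
 k=\#\{i\mid \ell_i>0\},\qquad \kappa=\#\{i\mid \ell_i=\lbar\},\qquad \mu=\#\{i\mid s_i=s_1\},\\
 \nu=\max\{i\le k\mid D_i\ge i(\deg g+1)\}.
\end{gather*}
Since $D_i/i$ is nonincreasing, the last inequality holds for all $i\le\nu$. We have $1\le\mu\le\min(\nu,\kappa)$.

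For $A\in\cO$, put $W=\ker f(A)^{\lbar}$ and $N=A-\alpha E$, where $E$ is the identity matrix. Let $L_A(b)=\Span\{A^eb\mid e\ge0\}$. We say that vectors $b_i$ \emph{generate} $\sum_iL_A(b_i)$. For $1\le j\le k$, consider the problems of computing the following objects.
\begin{description}
\item[(G)] A Krylov generating set, that is, finitely many vectors that generate $W$.
\item[(B)] A Jordan-Krylov basis, that is, $b_1,\dots,b_k$ with $f(A)^{\ell_i}b_i=0$ and $W=\bigoplus_iL_A(b_i)$.
\item[(E$_j$)] $j$ linearly independent eigenvectors for $\alpha$.
\item[(C$_j$)] $j$ of the chains for $\alpha$ in some Jordan basis of $A$.
\item[(J)] A Jordan basis of $A$, divided into chains labelled by their eigenvalues.
\end{description}
For matrices and vectors over $K$, (G) and (B) are the notions of \citet{tot}.

\begin{definition}
An \emph{algorithm with $t$ products} makes at most $t$ queries $x\mapsto Ax$ or $y\mapsto A^{\mathsf T}y$ and then gives an output. Each query, and the output, is an arbitrary function of the earlier answers. The algorithm is \emph{one-sided} if it never uses $A^{\mathsf T}$. It \emph{solves} a problem if its output is correct for all $A$ in a nonempty open subset $\cU$ of $\cO$.
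\end{definition}

The next lemma shows that lower bounds in this model apply to randomized algorithms. By a \emph{tree} we mean a finite computation tree with complex constants, field operations, zero tests and queries.

\begin{lemma}
Suppose that a tree is drawn at random from a countable family of trees with $t$ products. Suppose also that, for some $\varepsilon>0$ and every $A\in\cO(K)$, the output is correct with probability at least $\varepsilon$. Then some tree in the family solves the problem.
\end{lemma}
\begin{proof}
Take finitely many trees of total probability greater than $1-\varepsilon$. On each $A\in\cO(K)$, one of them is correct. As $\cO$ is irreducible, one of them is correct on a dense set. The set on which a tree is correct is constructible, so it contains a nonempty open set.
\end{proof}

\begin{remark}
Access to the digits of numbers is excluded from this lemma for a reason: one product with a vector of huge integers reveals an integer matrix of known height. Note also that the algorithm of \citet{tot} is given the minimal annihilating polynomials of the unit vectors. They all equal $s_1$ on a nonempty open subset of $\cO$, so supplying them does not affect our bounds.
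\end{remark}

We use the following standard facts, which hold over $K$ as well as over $\C$.

\begin{lemma}
\label{lem:facts}
Let $A\in\cO$ and $0\le i\le r$. A subspace $U$ generated by $i$ vectors has dimension at most $D_i$, and equality holds for generic vectors. In the case of equality, the invariant factors of $U$ are $s_1,\dots,s_i$, and those of $V/U$ are $s_{i+1},\dots,s_r$.
\end{lemma}
\begin{proof}
The module $U$ has at most $i$ invariant factors, and the $h$-th one divides $s_h$. This gives the bound and the invariant factors of $U$. Equality is an open condition, and a cyclic decomposition of $V$ attains it.

Let $s$ be the $h$-th invariant factor of $V/U$. Then $s(A)(V/U)$ has at most $h-1$ generators and $s(A)V\cap U$ has at most $i$. So $s(A)V$ has at most $i+h-1$ generators, which means that $s_{i+h}\mid s$. Comparing dimensions completes the proof.
\end{proof}

The number of Jordan blocks for $\alpha$ in an invariant subspace $M$ is
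\begin{equation}
\label{eq:blocks}
 \dim(M\cap\ker N)=\dim M/NM.
\end{equation}
The left side shows that this number is monotone in $M$. The right side shows that it is subadditive for sums of invariant subspaces.

During a run, $P$ denotes the span of the vectors multiplied by $A$ so far. Similarly, $S$ denotes the common kernel of the forms $y^{\mathsf T}$, where $y$ ranges over the vectors multiplied by $A^{\mathsf T}$. Thus
\[
 t\ge\dim P+\codim S.
\]
We call $A'$ \emph{indistinguishable} from $A$ if $(A'-A)P=0$ and $(A'-A)V\subset S$. To prove a lower bound, we run the algorithm on a current matrix in $\cU$. Before each answer, we may replace it by an indistinguishable matrix in $\cU$. The result is a true run on the last matrix $A$. Its output is correct for every matrix in $\cU$ that is indistinguishable from $A$.

\section{Algorithms with few products}
\label{sec:alg}

We call $v,Av,\dots,A^{m-1}v$ the \emph{string} of $v$ of length $m$. It costs $m-1$ products. The following lemma is the classical step in the construction of a cyclic decomposition, except that the first $i$ strings may have other lengths than $d_1,\dots,d_i$.

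\begin{lemma}
\label{lem:spin}
Let $0\le i\le r$. Let $n_1,\dots,n_r$ be positive integers with $n_1+\dots+n_i=D_i$ and $n_h=d_h$ for $h>i$. Suppose that the strings of $v_1,\dots,v_r$ of these lengths form a basis, and let $U_h$ be the span of the first $h$ strings. Then $U_h$ is invariant for $h\ge i$, with invariant factors $s_1,\dots,s_h$. For $h>i$, we have
\begin{equation}
\label{eq:relation}
 s_h(A)v_h=\sum_{l<h}a_{hl}(A)v_l,\qquad \deg a_{hl}<n_l,\qquad s_h\mid a_{hl}.
\end{equation}
Hence $s_h(A)$ annihilates the vector $u_h=v_h-\sum_{l<h}(a_{hl}/s_h)(A)v_l$.
\end{lemma}
\begin{proof}
For $h\ge i$, the space $U_h$ has dimension $D_h$ and lies in the subspace generated by $v_1,\dots,v_h$. Lemma~\ref{lem:facts} gives the first assertion. For $h>i$, the characteristic polynomial of $U_h/U_{h-1}$ is $s_h$, so $s_h(A)v_h\in U_{h-1}$. The quotient $U_h/s_h(A)U_h$ has dimension $hd_h$. It is therefore free on $v_1,\dots,v_h$ over the ring of polynomials modulo $s_h$, and so $s_h\mid a_{hl}$.
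\end{proof}

\subsection{Computing a Krylov generating set and a Jordan-Krylov basis}

A string longer than $\deg g$ yields $g(A)v\in W$ at no further cost. A shorter string needs one more product, to find \eqref{eq:relation}. Algorithm~\ref{alg:jk} equalizes the first $i$ lengths so that many strings are long.

\begin{algorithm}[H]
\caption{A Krylov generating set of $W$}
\label{alg:jk}
\begin{algorithmic}[1]
\Require an integer $i$ with $1\le i\le\nu$, and vectors $v_1,\dots,v_k$
\If{$i=k$} \Return $g(A)v_1,\dots,g(A)v_k$ \EndIf
\State Choose $n_1\ge\dots\ge n_i\ge n_1-1$ with sum $D_i$, and put $n_h=d_h$ for $h>i$
\State Compute the strings of $v_1,\dots,v_k$ of lengths $n_1,\dots,n_k$
\State $b_h\gets g(A)v_h$ for $h\le i$
\For{$h=i+1,\dots,k$}
 \State Compute $A^{d_h}v_h$ with one product, and solve \eqref{eq:relation} for the $a_{hl}$
 \State $b_h\gets g_h(A)v_h-\sum_{l<h}(a_{hl}/f^{\ell_h})(A)v_l$
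\EndFor
\State \Return $b_1,\dots,b_k$
\end{algorithmic}
\end{algorithm}

Recall that $T(i)=D_k-i$ for $i<k$ and $T(k)=k\deg g$.

\begin{proposition}
\label{prop:jk}
For every $A\in\cO$ and generic vectors $v_h$, Algorithm~\ref{alg:jk} computes a Krylov generating set with $T(i)$ products. If $i\le\kappa$, this set is a Jordan-Krylov basis.
\end{proposition}
\begin{proof}
We use the control structure theorem of \citet{ros} in the following form. Let an endomorphism have invariant factors of degrees $d_1\ge\dots\ge d_i$. Let $n_1\ge\dots\ge n_i\ge1$ satisfy $n_1+\dots+n_h\le D_h$ for all $h\le i$, with equality for $h=i$. Then there are strings of lengths $n_1,\dots,n_i$ that form a basis.

Equalized lengths satisfy these inequalities. Apply the theorem to the first $i$ summands of a cyclic decomposition of $V$, and take generators of the other summands. This shows that the hypothesis of Lemma~\ref{lem:spin} holds for some, and hence for generic, $v_1,\dots,v_r$.

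For $h\le i$ we have $n_h\ge\lfloor D_i/i\rfloor>\deg g$. Thus, if $i<k$, every $b_h$ is a combination of vectors already computed, and the cost is $(D_k-k)+(k-i)$. If $i=k$, the cost is $k\deg g$.

The space $U_k$ contains $W$, because its invariant factors are $s_1,\dots,s_k$. It is generated by $v_1,\dots,v_i,u_{i+1},\dots,u_k$. For $h>i$ we have $b_h=g_h(A)u_h$. So $L_A(b_h)$ is the $f$-primary part of the Krylov space of the $h$-th generator, for every $h$. Hence the $b_h$ generate $W$. If $i\le\kappa$, then $f(A)^{\ell_h}b_h=0$ for all $h$, and the sum is direct by counting dimensions.
\end{proof}

\subsection{Computing Jordan chains}

Put
\[
 e_i=D_i-id_i=\operatorname{rank}s_i(A),\qquad \gamma_j=\max_{1\le i\le j}(i-e_i).
\]
Algorithm~\ref{alg:chains} obtains the first $i$ relations \eqref{eq:relation} from $e_i$ products with the transpose. For $i\le\mu$ we have $e_i=0$, and the algorithm is one-sided.

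\begin{algorithm}[H]
\caption{The first $j$ summands of a cyclic decomposition}
\label{alg:chains}
\begin{algorithmic}[1]
\Require integers $1\le i\le j\le r$, vectors $v_1,\dots,v_j$, and an $n\times e_i$ matrix $Y$
\State Compute $Y^{\mathsf T}A$ and the strings of $v_1,\dots,v_j$ of lengths $d_1,\dots,d_j$
\For{$h=1,\dots,j$}
 \If{$h\le i$}
  \State Find $z_h\in s_h(A)U_{h-1}$ with $Y^{\mathsf T}z_h=Y^{\mathsf T}s_h(A)v_h$
 \Else
  \State Compute $z_h=s_h(A)v_h$ with one product
 \EndIf
 \State From $z_h$, obtain \eqref{eq:relation}, the vector $u_h$ and the action of $A$ on $U_h$
\EndFor
\State \Return $u_1,\dots,u_j$ and the action of $A$ on $U_j$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:chains}
For every $A\in\cO$ and generic $v_h$ and $Y$, Algorithm~\ref{alg:chains} uses $D_j-i+e_i$ products. Without further products, its result gives a correct output for \textup{(C$_j$)} if $j\le k$, and for \textup{(J)} if $j=r$.
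\end{proposition}
\begin{proof}
Generically, the strings of $v_1,\dots,v_r$ of lengths $d_1,\dots,d_r$ form a basis, and $Y^{\mathsf T}$ is injective on $s_i(A)V$. We use Lemma~\ref{lem:spin} with its index $i$ equal to $0$.

Let $h\le i$, and suppose that $A$ is known on $U_{h-1}$. Then the space $s_h(A)U_{h-1}$ is known. It contains $s_h(A)v_h$ by \eqref{eq:relation}, and it lies in $s_i(A)V$. The vector $Y^{\mathsf T}s_h(A)v_h$ is known from $Y^{\mathsf T}A$ and the string of $v_h$. Thus the algorithm finds $z_h=s_h(A)v_h$, which determines $A^{d_h}v_h$. The total cost is $e_i+(D_j-j)+(j-i)$.

The vectors $u_1,\dots,u_r$ generate $V$ and satisfy $s_h(A)u_h=0$. Hence $V=\bigoplus_hL_A(u_h)$, and $u_h$ has minimal annihilating polynomial $s_h$. The action of $A$ on the first $j$ summands is known, and so are their Jordan chains.
\end{proof}

The chains for all roots of $f$ are obtained together, by arithmetic over $K$, from the formula of \citet{tot}. With $b_h=g_h(A)u_h$ and $\psi_f(x,\lambda)=(f(x)-f(\lambda))/(x-\lambda)$, they are
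\[
 \psi_f(A,\lambda E)^e f(A)^{\ell_h-e}\,b_h \bmod f(\lambda),\qquad e=\ell_h,\dots,1.
\]

The genericity conditions in both propositions say that certain matrices have the largest possible rank. Random choices from a large finite subset of $K$ therefore succeed with high probability on every $A\in\cO(K)$. A fixed choice that satisfies them for one $A$ does so on an open subset of $\cO$, and gives an algorithm that solves the problem.

\section{The number of products with $A$}
\label{sec:one}

\begin{theorem}
\label{thm:one}
The least number of products of a one-sided algorithm is
\begin{enumerate}
\item $T(\nu)$ for solving \textup{(G)};
\item $T(\min(\nu,\kappa))$ for solving \textup{(B)};
\item $D_j-\min(j,\mu)$ for solving \textup{(E$_j$)}, and also for solving \textup{(C$_j$)}, where $1\le j\le k$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Proposition~\ref{prop:jk} with $i=\nu$ or $i=\min(\nu,\kappa)$, and from Proposition~\ref{prop:chains} with $i=\min(j,\mu)$. We prepare two lemmas for the lower bounds.

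\subsection{Decomposing the queries into strings}

Let $A\in\cU$, and let $P$ be a subspace. We call an invariant subspace $U$ \emph{admissible} for $P$ if $(P+U)/U$ contains no eigenvector of $A$ acting on $V/U$. For example, the largest invariant subspace of $P$ is admissible.

If $U$ is admissible, the pencil $\lambda E-A\colon(P+U)/U\to V/U$ has full column rank at every point, including infinity. Its Kronecker form then consists only of blocks of size $n_l\times(n_l-1)$ with $n_l\ge1$ \citep[Chapter XII]{gan}. This means that there are vectors $x_1,\dots,x_m$ whose strings of lengths $n_1,\dots,n_m$ form a basis of $V$ modulo $U$, and such that
\begin{equation}
\label{eq:strings}
 P+U=U\oplus\Span\{A^ex_l\mid 1\le l\le m,\ 0\le e\le n_l-2\}.
\end{equation}
Conversely, a space of this form contains no eigenvector modulo $U$. Indeed, if $\deg h_l\le n_l-2$ for all $l$, then $\sum_l(A-\beta E)h_l(A)x_l\in U$ forces every $h_l$ to vanish.

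For $w=(w_1,\dots,w_m)\in V^m$, let $R_w$ be the linear map that fixes $U$ pointwise and sends $A^ex_l$ to $A^ew_l$ for $e<n_l$. Let $\Omega\subset V^m$ be the open set on which $R_w$ is invertible, and put
\[
 A_w=R_w^{-1}AR_w .
\]
Then $A_w$ agrees with $A$ on $P+U$. At $w=(x_1,\dots,x_m)$ we have $A_w=A$. So $A_w\in\cU$ for all $w$ in a dense open subset of $V^m$.

\begin{lemma}
\label{lem:output}
Let $q$ divide $s_1$. Suppose that $q(A')b=0$ for every $A'\in\cU$ that agrees with $A$ on $P$. Write $b=u+\sum_lh_l(A)x_l$ with $u\in U$ and $\deg h_l<n_l$. Then $q(A)u=0$, and $s_1/q$ divides every $h_l$.
\end{lemma}
\begin{proof}
For a dense set of $w$, and hence for all $w\in V^m$, we have
\[
 0=q(A)R_wb=q(A)u+\sum_l(qh_l)(A)w_l.
\]
Thus $q(A)u=0$ and $(qh_l)(A)=0$ for every $l$.
\end{proof}

The next lemma is the heart of the proof. It says that an algorithm cannot reach eigenvectors without first paying for whole cyclic summands, starting from the largest.

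\begin{lemma}
\label{lem:key}
For every one-sided algorithm and every nonempty open set $\cU\subset\cO$, there are $A\in\cU$, an integer $0\le a\le r$ and an invariant subspace $U$ such that, at the end of the run on $A$,
\begin{enumerate}
\item[\textup{(a)}] $U$ is generated by $a$ vectors and $\dim U=D_a$;
\item[\textup{(b)}] $U$ is admissible for $P$;
\item[\textup{(c)}] $\dim N(P\cap U)\ge D_a-a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially the conditions hold with $U=0$, $a=0$ and any $A\in\cU$. Suppose that they hold before a query $x$, and put $P'=P+\C x$. Choose strings as in \eqref{eq:strings}. There is $c\in\C^m$ with
\[
 x\equiv\sum_lc_lA^{n_l-1}x_l\pmod{P+U}.
\]

We compute in $V/U$. For $w\in\Omega$, let $P(w)$ be the span of the classes of $A^ew_l$ with $e\le n_l-2$. It contains no eigenvector. For an eigenvalue $\beta$ of $A$ and a vector $c'\in\C^m$, consider the condition
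\begin{equation}
\label{eq:persist}
 (A-\beta E)\sum_lc'_lA^{n_l-1}w_l\in(A-\beta E)P(w).
\end{equation}
It defines a closed subset of $\Omega$, because the space on the right has constant dimension.

\medskip\noindent
\textbf{Case 1.} For $c'=c$ and every $\beta$, this closed subset is proper. Choose $w$ outside these subsets with $A_w\in\cU$. The space $R_w(P'+U)/U$ is spanned by $P(w)$ and $\sum_lc_lA^{n_l-1}w_l$, so it contains no eigenvector of $A$. Hence $U$ is admissible for $P'$ with respect to $A_w$. We replace $A$ by $A_w$. Conditions (a) and (c) persist, as the two matrices agree on $U$.

\medskip\noindent
\textbf{Case 2.} For $c'=c$ and some $\beta$, condition \eqref{eq:persist} holds on all of $\Omega$. Fix this $\beta$, and call $c'$ \emph{persistent} if \eqref{eq:persist} holds for it on all of $\Omega$. Let $I$ be the set of indices $l$ for which the $l$-th unit vector is persistent.

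For a persistent $c'$, there are unique polynomials $h_l=c'_l\lambda^{n_l-1}+(\text{lower terms})$ with
\begin{equation}
\label{eq:eig}
 (A-\beta E)\sum_lh_l(A)w_l=0\quad\text{in }V/U.
\end{equation}
Their coefficients are regular functions of $w\in\Omega$, since they solve a consistent linear system of full column rank. We claim that $h_l$ vanishes identically unless $l\in I$.

Differentiate \eqref{eq:eig} with respect to $w_l$ in an arbitrary direction $z\in V$. The coefficients $c'_1,\dots,c'_m$ are constant, so we obtain
\[
 (A-\beta E)h_l(A)z\in(A-\beta E)P(w).
\]
At a point $w$ where $h_l\ne0$, divide to get $\lambda^{n_l-1}=ph_l+p'$ with $\deg p'\le n_l-2$. Taking $z=p(A)w_l$, we see that \eqref{eq:persist} holds at $w$ for the $l$-th unit vector. If $h_l$ does not vanish identically, such points are dense in $\Omega$, and so $l\in I$. This proves the claim.

We keep $A$, and let $U'$ be the sum of $U$ and the spans of the strings of $x_l$ for $l\in I$. For $l\in I$ and $w\in\Omega$, equation \eqref{eq:eig} for the $l$-th unit vector gives an eigenvector in $V/U$. It is congruent to $A^{n_l-1}w_l$ modulo $P(w)$. By the claim, it involves only strings indexed by $I$. This has two consequences.

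First, these $|I|$ eigenvectors for $\beta$ are linearly independent. Since $V/U$ has invariant factors $s_{a+1},\dots,s_r$, we get $a+|I|\le r$.

Second, for every $w\in\Omega$, the strings of $w_l$ with $l\in I$ span an invariant subspace of $V/U$. In particular, $U'$ is invariant. Moreover, $|I|$ generic vectors of $V/U$ generate a subspace of dimension $\sum_{l\in I}n_l$. Lemma~\ref{lem:facts}, applied to $V/U$, gives
\[
 \sum_{l\in I}n_l=D_{a+|I|}-D_a.
\]
Thus (a) holds for $U'$ and $a'=a+|I|$.

The claim for $c'=c$ shows that $c_l=0$ for $l\notin I$. Hence $P'+U'=P+U'$, and this space has the form \eqref{eq:strings} with the remaining strings. This gives (b). Finally, the image of $P\cap U'$ in $V/U$ has dimension $\sum_{l\in I}(n_l-1)$, and $N$ is injective on it. Therefore
\[
 \dim N(P'\cap U')\ge\dim N(P\cap U)+\sum_{l\in I}(n_l-1)\ge D_{a'}-a',
\]
which is (c).
\end{proof}

\subsection{A proof of Theorem~\ref{thm:one}}

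Let $q$ be a nonconstant divisor of $s_1$, and let $1\le j\le k$. Consider a one-sided algorithm with $t$ products whose output has the following property on $\cU$: the vectors are annihilated by $q(A)$, and they generate a subspace with at least $j$ Jordan blocks for $\alpha$. Put
\[
 \theta=\deg(s_1/q),\qquad \nu'=\max\{i\le j\mid D_i\ge i(\theta+1)\}.
\]
We show that
\begin{equation}
\label{eq:general}
 t\ge j\theta\quad\text{if }\nu'=j,\qquad\qquad t\ge D_j-\nu'\quad\text{if }\nu'<j.
\end{equation}

Take $A$, $a$ and $U$ from Lemma~\ref{lem:key}. Let $U_0$ be the largest invariant subspace of $P$. It has $\omega=\dim(P\cap\ker N)$ Jordan blocks for $\alpha$. Both $U_0$ and $U$ are admissible, so each has a decomposition \eqref{eq:strings}. Call a string \emph{long} if its length exceeds $\theta$. By Lemma~\ref{lem:output}, in either decomposition the output vectors involve no strings other than long ones.

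By \eqref{eq:blocks}, the decomposition over $U_0$ has at least $j-\omega$ long strings. If $j>\omega$, Lemma~\ref{lem:facts} gives $D_{j-\omega}\ge(j-\omega)(\theta+1)$. In all cases,
\begin{equation}
\label{eq:omega}
 \omega\ge j-\nu'.
\end{equation}
Now let $n_l$ be the lengths in the decomposition over $U$. By (b), we have $P\cap\ker N\subset U$. Together with (c) and \eqref{eq:strings}, this gives
\begin{equation}
\label{eq:count}
 t\ge\dim P\ge\omega+D_a-a+\sum_l(n_l-1).
\end{equation}

Suppose that $a\ge j$. Since $D_i-i$ is nondecreasing for $i\le r$, \eqref{eq:omega} and \eqref{eq:count} give $t\ge D_j-\nu'$. If $\nu'=j$, this is at least $j\theta$.

Suppose that $a<j$. Then there are at least $j-a$ long strings over $U$, and Lemma~\ref{lem:facts} gives $D_j\ge D_a+(j-a)(\theta+1)$. It follows that $d_1\ge\dots\ge d_{a+1}\ge\theta+1$. Hence $\nu'=j$, and \eqref{eq:count} gives $t\ge a\theta+(j-a)\theta$. This proves \eqref{eq:general}.

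For (G), take $q=f^{\lbar}$ and $j=k$, so that $\theta=\deg g$ and $\nu'=\nu$. For (E$_j$), take $q=\lambda-\alpha$, so that $\theta=d_1-1$ and $\nu'=\min(j,\mu)$. In both cases \eqref{eq:general} is the asserted bound. A solution of (C$_j$) contains a solution of (E$_j$). A solution of (B) is a solution of (G), which settles (B) when $\kappa=k$.

It remains to treat (B) when $\kappa<k$. We keep the notation used for (G). The vectors $b_1,\dots,b_k$ generate $W$, so their classes form a basis of $V/NV$. For $i>\kappa$, apply Lemma~\ref{lem:output} to $b_i$ with $q=f^{\lbar-1}$, over $U_*=U_0$ or $U_*=U$. All the $h_l$ are divisible by $f$. Hence $b_i$ is congruent modulo $NV$ to a vector of $U_*\cap\ker f(A)^{\lbar-1}$.

These $k-\kappa$ vectors are linearly independent modulo $NU_*$. So $U_*$ has at least $k-\kappa$ Jordan blocks for $\alpha$ of size less than $\lbar$. For $U_*=U_0$, this gives $\omega\ge k-\kappa$. For $U_*=U$, whose invariant factors are $s_1,\dots,s_a$, it gives $a\ge k$. By \eqref{eq:omega} and \eqref{eq:count},
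\[
 t\ge D_k-k+\omega\ge D_k-\min(\nu,\kappa).
\]
The theorem is proved. \qed

\section{The number of products with $A$ and its transpose}
\label{sec:two}

\begin{theorem}
\label{thm:two}
Let $1\le j\le k$. The least number $t$ of products with $A$ and $A^{\mathsf T}$ for solving \textup{(C$_j$)} satisfies
\[
 D_j-j\le t\le D_j-\gamma_j\le\min\bigl(D_j-\min(j,\mu),\ 2(D_j-j)\bigr).
\]
In particular, $t=j(d_1-1)$ if $j\le\mu$, and then the transpose saves nothing.
\end{theorem}

\begin{theorem}
\label{thm:whole}
The least number of products for solving \textup{(J)} is $n-\gamma_r$ with the transpose, and $n-\mu$ without it. The same numbers hold for the problem of recovering $A$.
\end{theorem}

The upper bounds follow from Proposition~\ref{prop:chains}. For the last inequality in Theorem~\ref{thm:two}, take $i=\min(j,\mu)$ and $i=j$ in the definition of $\gamma_j$, and use $e_j\le D_j-j$.

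\subsection{A proof of Theorem~\ref{thm:two}}

The matrices $A_w$ of Section~\ref{sec:one} need not preserve the products with the transpose. We use instead an affine space of block triangular matrices. We prove that every algorithm solving (C$_j$) has a run on some $A\in\cU$ with
\begin{equation}
\label{eq:twosided}
 \dim NP+\codim S\ge D_j-j.
\end{equation}

Fix $A_0\in\cU$. Put $\delta=d_1$ and write $s_1=\prod_{i=0}^{\delta-1}(\lambda-\beta_i)$ with $\beta_0=\alpha$. Define
\[
 F_0=V,\qquad F_{i+1}=(A_0-\beta_iE)F_i,\qquad c_i=\dim F_i/F_{i+1},
\]
so that $F_\delta=0$. If $\beta_i$ is the $e$-th occurrence of $\beta$ in the list, then $c_i$ is the number of Jordan blocks for $\beta$ of size at least $e$. Hence exactly $d_h$ of the $c_i$ are at least $h$. Since $c_0=k\ge j$, we obtain
\begin{equation}
\label{eq:columns}
 \sum_{i=1}^{\delta-1}\min(j,c_i)=D_j-j.
\end{equation}

Let $\cN$ be the space of matrices $X$ with $XF_i\subset F_{i+1}$ for all $i$. If $A\in A_0+\cN$ satisfies $(A-\beta_iE)F_i=F_{i+1}$ for all $i$, then $A\in\cO$, by the above description of the $c_i$. The matrices with this property that lie in $\cU$ form an open subset $\cL$ of $A_0+\cN$, and $A_0\in\cL$. Our current matrix stays in $\cL$. We may change it by elements of
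\[
 \cT=\{X\in\cN\mid XP=0,\ XV\subset S\}.
\]

\begin{lemma}
\label{lem:rankone}
If $x\notin P+F_i$ and $z\in S\cap F_i$, then some $X\in\cT$ satisfies $Xx=z$.
\end{lemma}
\begin{proof}
Take a linear form $\varphi$ that vanishes on $P+F_i$ and has $\varphi(x)=1$. Put $Xv=\varphi(v)z$. Since $XV\subset F_i$ and $XF_i=0$, we have $X\in\cN$.
\end{proof}

For a subspace $M$, let $\gr_iM$ be the image of $M\cap F_i$ in $F_i/F_{i+1}$. Put $P_i=\{x\in P\mid Nx\in F_i\}$. For $1\le i<\delta$, define
\[
 \rho_i=\dim\gr_i(NP),\qquad \sigma_i=c_i-\dim\gr_iS,\qquad \tau_i=\dim\,(P_i+F_i)/F_i.
\]
Note that $\rho_i=\dim P_i-\dim P_{i+1}$. These numbers do not change when an element of $\cT$ is added to $A$.

\begin{lemma}
\label{lem:flow}
Every algorithm has a run on some $A\in\cL$ at the end of which
\[
 \rho_i+\sigma_i\ge\min(\tau_i,c_i)\qquad(1\le i<\delta).
\]
\end{lemma}
\begin{proof}
Initially $\tau_i=0$. A product with the transpose leaves $\rho_i$ and $\tau_i$ unchanged and does not decrease $\sigma_i$.

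Consider a query that enlarges $P$ to $P'$, and mark the new quantities with primes. The numbers $\dim P_i'$, and hence the $\rho_i'$, are constant on a dense open subset of the affine space $A+\cT$. Replace $A$ by a matrix of $\cL$ in this subset.

Suppose that the new inequality fails for some $i$. Since $\rho_i'\ge\rho_i$ and $\tau_i'\le\tau_i+1$, we must have
\[
 \tau'_i=\tau_i+1,\qquad \rho_i'=\rho_i,\qquad \rho_i+\sigma_i<c_i.
\]
By the first relation, there is $x\in P_i'\setminus(P_i+F_i)$. Then $x\notin P+F_i$. Indeed, if $x=p+v$ with $p\in P$ and $v\in F_i$, then $Np\in F_i$, so that $p\in P_i$. By the third relation, there is $z\in S\cap F_i$ whose class lies outside $\gr_i(NP)$. Take $X$ from Lemma~\ref{lem:rankone}.

By the second relation, the class of $Nx$ lies in $\gr_i(NP)$. So the class of $(N+\varepsilon X)x=Nx+\varepsilon z$ lies outside $\gr_i(NP)$ for every $\varepsilon\ne0$. Since $XP=0$, the value of $\rho_i'$ at $A+\varepsilon X$ exceeds its value at $A$ for every $\varepsilon\ne0$. This contradicts the choice of $A$.
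\end{proof}

Take the run given by Lemma~\ref{lem:flow}, and let $M$ be the span of the output chains. For $X\in\cT$, there is $\varepsilon\ne0$ with $A+\varepsilon X\in\cL$. The output is correct for both $A$ and $A+\varepsilon X$, so $XM=0$. By Lemma~\ref{lem:rankone}, for each $1\le i<\delta$ we have $S\cap F_i=0$ or $M\subset P+F_i$.

In the first case, $\sigma_i=c_i$. In the second case, note that the top vectors of the chains are linearly independent modulo $NV=F_1$. So $(M+F_i)/F_i$ has a quotient of dimension $j$ on which $N$ vanishes. The kernel of $N$ on $(M+F_i)/F_i$ therefore has dimension at least $j$. Each element of this kernel has a representative in $P$, which then lies in $P_i$. Thus $\tau_i\ge j$.

In both cases $\rho_i+\sigma_i\ge\min(j,c_i)$. We have $\sum_i\rho_i=\dim NP$ and $\sum_i\sigma_i\le\codim S$. Summing and using \eqref{eq:columns} gives \eqref{eq:twosided}, and the theorem follows. \qed

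\medskip
The same inequality applies to the first stage of the method of \citet{tot}.

\begin{corollary}
Even with the transpose, solving \textup{(G)} needs at least $\sum_{i\le k}\deg g_i$ products. If $g\mid s_k$, it is optimal to apply $g(A)$ to $k$ generic vectors.
\end{corollary}
\begin{proof}
After solving (G) with $t$ products, continue the Krylov sequences of the output until the new queries span $W$. This takes $\dim W$ products and solves (C$_k$). Now $\ker N\subset P$, so \eqref{eq:twosided} gives $t+\dim W\ge D_k$. Finally, $D_k-\dim W=\sum_{i\le k}\deg g_i$, which is $k\deg g$ when $g\mid s_k$. In that case $\nu=k$, and Proposition~\ref{prop:jk} applies with $i=k$.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:whole}}

A solution of (J) determines $A$, and conversely, so the two problems have the same cost. The one-sided lower bound is part 3 of Theorem~\ref{thm:one}, for a factor $f$ of $s_r$ and $j=k=r$.

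For the other bound, put $r_e=\#\{i\mid d_i\ge e\}$ and
\[
 \Phi(A)=\max_{1\le e\le d_1}\bigl((r_1+\dots+r_e)+r_e\bigr).
\]
We have $r_1+\dots+r_e=\sum_l\min(d_l,e)$, which equals $n-e_i$ when $e=d_i$. Given $e$, the index $i=r_e$ satisfies $e\le d_i$. Given $i$, the value $e=d_i$ satisfies $r_e\ge i$. It follows that $\Phi(A)=n+\gamma_r$.

\begin{lemma}
\label{lem:line}
Let $A$ be an endomorphism of a nonzero finite-dimensional complex space $V$. Let $P$ and $S$ be subspaces with $\dim S+\codim P>\Phi(A)$. Then there is $X\ne0$ with $XP=0$ and $XV\subset S$ such that $A+\varepsilon X$ is similar to $A$ for all but finitely many $\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on $\dim V$. Since $\Phi(A)\ge2r$, we have $\dim S>r$ or $\codim P>r$. Passing to $(A^{\mathsf T},S^\perp,P^\perp)$ exchanges the two cases, so we may assume that $\dim S>r$.

Let $\beta$ be a root of $s_r$, and put $V'=(A-\beta E)V$. This space has codimension $r$, so $S'=S\cap V'$ is nonzero. The invariant factors of $A'=A|_{V'}$ are the nonconstant polynomials among the $s_i/(\lambda-\beta)$. Hence $\Phi(A')\le\Phi(A)-r$.

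If $P+V'\ne V$, take any $X\ne0$ that vanishes on $P+V'$ and has image in $S'$. If $P+V'=V$, then $P'=P\cap V'$ has codimension $\codim P$ in $V'$, and
\[
 \dim S'+\codim P\ge\dim S-r+\codim P>\Phi(A').
\]
By induction, we obtain an endomorphism of $V'$ for $(A',P',S')$. Let $X$ be its extension by zero on $P$.

In both cases, for all but finitely many $\varepsilon$, the image of $A+\varepsilon X-\beta E$ is $V'$, and the restriction of $A+\varepsilon X$ to $V'$ is similar to $A'$. These data determine the Jordan form. Each block of $A'$ for $\beta$ is lengthened by one, blocks of size one are added until $\beta$ has $r$ blocks, and the other blocks are unchanged. So $A+\varepsilon X$ is similar to $A$.
\end{proof}

Suppose that an algorithm recovers every $A\in\cU$, and that some run on $\cU$ uses fewer than $n-\gamma_r$ products. Then $\dim S+\codim P>n+\gamma_r=\Phi(A)$. Lemma~\ref{lem:line} gives a matrix $A+\varepsilon X\ne A$ in $\cU$ that is indistinguishable from $A$. This contradiction proves the theorem. \qed

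\section{Examples}
\label{sec:ex}

Let $f=\lambda$ and
\[
 (s_1,s_2,s_3,s_4)=\bigl(\lambda^2(\lambda-1)^2,\ \lambda^2(\lambda-1),\ \lambda(\lambda-1),\ \lambda\bigr).
\]
Then $\deg g=2$ and $(D_1,\dots,D_4)=(4,7,9,10)$, so $(\mu,\kappa,\nu,k)=(1,2,3,4)$. Applying $g(A)$ to four vectors costs eight products. Algorithm~\ref{alg:jk}, with strings of lengths $3,3,3,1$, finds a Krylov generating set with seven. A Jordan-Krylov basis needs eight products, and the Jordan chains need nine. Thus the three costs can all be different.

Table~\ref{tab:costs} evaluates Theorem~\ref{thm:one} on the similarity classes used by \citet{tot}. We take the polynomials in their experiments to be distinct and irreducible.

\begin{table}[h]
\centering
\caption{Least numbers of products with $A$, where $d=\deg f$.}
\label{tab:costs}
\begin{tabular}{l|l|r|r|r}
\hline
Class in \citet{tot} & $(d_1,\dots,d_r)$ & (G) & (B) & (C$_k$)\\
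\hline
Section 6, factor $f_1$ & $(8,2)$ & $4$ & $9$ & $9$\\
Section 6, factor $f_2$ & $(8,2)$ & $6$ & $6$ & $7$\\
Section 7.1 & $(3d,2d,2d,d,d,d)$ & $0$ & $10d-1$ & $10d-1$\\
Section 7.2 & $(10d)$ & $5d$ & $5d$ & $10d-1$\\
\hline
\end{tabular}
\end{table}

Both ends of the range in Theorem~\ref{thm:two} are attained with $j>\mu$. For a nilpotent matrix of rank one and order $n\ge3$, we have $k=n-1$ and $D_k-k=1$. Here (C$_k$) is the problem (J). It needs two products with the transpose, and $n-1$ without it.

For a projection of rank $\rho$ with $0<\rho<n/2$, take $\alpha=0$. Then $k=n-\rho$ and $D_k-k=\rho$. This bound is attained, because $\rho$ generic products with the transpose determine the kernel. By Theorem~\ref{thm:whole}, recovering the projection needs exactly $\min(2\rho,n-\rho)$ products.

\section{Concluding remarks}

For black-box matrices with known invariant factors in characteristic zero, we have determined the one-sided cost of all three objects in the method of \citet{tot}. The cost $D_k-\mu$ of the Jordan chains depends on $f$ only through the number $k$ of its blocks. Concentrating on one factor saves exactly $d_{k+1}+\dots+d_r$ products compared with a whole Jordan basis. In particular, it saves none when $f$ divides every invariant factor, however small the generalized eigenspace is. These statements count products only. They do not bound the running time of methods that read the entries of $A$.

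With the transpose, we have not found the exact cost of (C$_j$) for every class, nor that of (G), (B) or (E$_j$). The example of projections shows that Algorithm~\ref{alg:chains} is not always optimal for a single eigenvalue. The case of small finite fields, where generic choices are unavailable, also remains open.

\end{document}
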